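# Sharp rates for the variable order fractional gradient method in degenerate planar valleys

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-dimensional ψ-fractional gradient method with variable order and exact line search of Vieira, Rodrigues and Ferreira, for $\psi(x)=x$. The target function is convex, quadratic across a valley, and of order $m>2$ along it. The order of differentiation is $1-\frac2\pi\arctan(\beta\|\nabla f\|^p)$, and the published method has $p=1$. Put $p_*=\frac{m-2}{2(m-1)}$.

For $p>2p_*$, every admissible run has exactly the rate $k^{-m/(m-2)}$ of steepest descent, unless it terminates or has the valley as a limit direction. For a quartic benchmark these exceptions have measure zero. For $p_*\le p\le 2p_*$, a valley not parallel to an axis, starting points in an explicit open set, and small $\beta$, we find the exact rate of the non-terminating runs. Every faster power of $k$ occurs, and at $p=p_*$ the convergence is linear although the Hessian is singular. In contrast, for almost all valley directions and initial search directions, no sequence of orders fixed in advance makes a non-terminating run improve on $k^{-2m/(m-2)}$ by a power of $k$.

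**Keywords:** Fractional gradient method; Variable order; Exact line search; Degenerate minimum; Lower bounds.

**MSC 2020:** 26A33; 65K05; 90C25; 39A30.

## 1 Introduction

The gradient method with exact line search zigzags between two directions [2], and this makes it slow in narrow valleys. If the Hessian is singular at the minimum point, the convergence is typically sublinear. Fractional gradient methods (FGM) have been proposed as a way to speed up the gradient method.

Chen et al. [5] moved the lower limit of the fractional derivative to the previous iterate and truncated the resulting series (see also [6]). Wei et al. [10] let the order depend on a loss function $J$, and pointed out that the design of a good order remained open. Vieira, Rodrigues and Ferreira [9] combined both ideas with an optimized step size in the ψ-Hilfer setting. Their two-dimensional Algorithm 3 uses $J=\|\nabla f\|$, and it saved about 97% of the iterations on a valley-shaped benchmark. Their Theorem 5.5 concerns the limit of a run that is assumed to converge, and gives no rate. For a different Caputo scheme, Aggarwal [1] proved rates of the same order as those of gradient descent.

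Outside fractional calculus, Davis, Drusvyatskiy and Jiang [8] showed that short gradient steps interlaced with Polyak steps locally reach accuracy $\epsilon$ in $O(\ln^2(1/\epsilon))$ steps under fourth-order growth (see also [7]). Bai et al. [3] obtained linear rates for Adam on certain degenerate polynomials. We know of no rate for the variable order FGM at a degenerate minimum.

The purpose of this paper is to determine what the variable order achieves in a degenerate valley, and how far it can be improved. We take $\psi(x)=x$ and $J=\|\nabla f\|^p$. For the function

$$f_\circ(x,y)=(x-y)^2+\tfrac14(x+y)^4, \tag{1}$$

on which steepest descent typically gives $f_\circ(X_k)\asymp k^{-2}$, our results are as follows.

| Exponent | Order of $f_\circ(X_k)$ | Range of validity |
|---|---|---|
| $p>2/3$, including $p=1$ | $k^{-2}$ | every $\beta>0$, almost every starting pair |
| $p=2/3$ | $k^{-2}(\ln k)^{-4}$ | (∗) |
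| $1/3<p<2/3$ | $k^{-2/(3p-1)}$ | (∗) |
| $p=1/3$ | $e^{-\Theta(\beta^2k)}$ | (∗) |

Here (∗) means non-terminating runs from an open set of starting pairs of full measure, with $\beta$ below a threshold that depends on the pair. Thus the published loss gains at most a constant factor over steepest descent on $f_\circ$, while its cube root gives linear convergence.

The reason is a feedback. At order one the search directions repeat with period four. An order slightly below one turns them slowly, at a speed governed by the loss. When one direction approaches the valley, the loss drops and the turning slows down. For suitable $p$ this direction converges to the valley without ever crossing it.

We prove the rates for a general class of convex functions. Our results are planar and count exact line searches, so they do not replace those of [7, 8]. The use of logarithms of slopes to linearize a planar gradient iteration goes back to Barzilai and Borwein [4].

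Section 2 describes the method and the target functions, and Section 3 contains auxiliary results. In Section 4 we prove the rates and the lower bounds. In Section 5 we show that the exceptional runs for $f_\circ$ have measure zero.

## 2 The fractional gradient method and degenerate valleys

Let $X_k=(x_k,y_k)$, $g_k=\nabla f(X_k)$, $\alpha_k\in\,]0,1]$ and $\varepsilon_k=1-\alpha_k$. For $\psi(x)=x$, the method [9, Eqns. (74)–(75)] is

$$X_{k+1}=X_k-\frac{\theta_k}{\Gamma(2-\alpha_k)}\Big(f_x(X_{k-1})\,|x_k-x_{k-1}|^{\varepsilon_k},\ f_y(X_{k-1})\,|y_k-y_{k-1}|^{\varepsilon_k}\Big),$$

where $\theta_k$ minimizes $f(X_{k+1})$. The direction is built from the previous gradient and need not be a descent direction. We therefore allow $\theta_k$ to have either sign, as the pseudocode in [9] does.

Only the line spanned by the direction matters, so we use the following form.

**Definition 2.1** *A vector is* oblique *if both its coordinates are nonzero. A pair $(X_0,X_1)$ is* admissible *if $d_0=X_1-X_0$, $g_0$ and $g_1$ are oblique. A* run *starts from an admissible pair and satisfies, for $k\ge1$,*

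$$d_k=\big(f_x(X_{k-1})\,|d_{k-1,1}|^{\varepsilon_k},\ f_y(X_{k-1})\,|d_{k-1,2}|^{\varepsilon_k}\big),\qquad X_{k+1}\in\operatorname*{argmin}_{X_k+\mathbb Rd_k}f. \tag{2}$$

*The run* terminates *if it reaches the minimum point. Otherwise it is* infinite.

This agrees with [9] as long as no $\theta_k$ vanishes. After a zero step, (2) continues where the original formula would halt. Remark 4.4 and Theorem 5.1 show that our examples do not depend on this convention.

The variable order is

$$\alpha_k=1-\frac2\pi\arctan\big(\beta\|g_k\|^p\big),\qquad \beta,p>0. \tag{3}$$

For $p=1$ this is [9, Eqn. (73)]. We evaluate the order at $X_k$, as in [9, Eqn. (74) and Thm. 5.5]. The pseudocode there evaluates it one iterate earlier, and we do not treat that variant.

We place the minimum point at the origin. Given a unit vector $e$, we write $X=se+ue^\perp$.

**Definition 2.2** *Let $m>2$. A convex function $f\in C^2(\mathbb R^2)$ with $f(0)=0$ has a* valley of order $m$ in the direction $e$ *if $f_{uu}(0)>0$ and, near the origin,*

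$$\|X\|^m\le Cf(X),\qquad f_{ss}(X)\le Cf(X)^{1-2/m}. \tag{4}$$

The following functions are covered.

- Every convex $C^4$ function with $f(0)=0$, a Hessian of rank one at $0$, and $f\ge c\|X\|^4$ near $0$. Here $m=4$ and $e$ spans the kernel of the Hessian. Indeed, $f_{ss}$ is a nonnegative $C^2$ function vanishing at $0$, so it is $O(\|X\|^2)$.
- The functions $L_1^2+|L_2|^m$, where $L_1,L_2$ are independent linear forms and $L_1(e)=0$.

From now on $f$ satisfies Definition 2.2. By convexity, $0$ is its only critical point and its sublevel sets are compact. Hence (4) holds on each sublevel set. We fix a sublevel set $\Omega$ containing $X_1$, which then contains all later iterates.

Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $f$, $\Omega$ and $p$. We put

$$p_*=\frac{m-2}{2(m-1)}<\frac12,\qquad \nu=\frac p{p_*},\qquad w_k=f(X_k)^{\frac12-\frac1m},\qquad \phi_k=|\sin\angle(d_k,e)|.$$

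Finally, $\omega_k\in[0,\pi/2]$ denotes the angle between the lines spanned by $d_{k-1}$ and $d_k$.

## 3 Auxiliary results

In this section the run is infinite and the orders $\alpha_k\in\,]0,1]$ are arbitrary. We begin with the search directions. For an oblique vector $v$, let

$$\tau(v)=\operatorname{sgn}(v_1v_2),\qquad \sigma(v)=\ln|v_2/v_1|,\qquad \ell(v)=\tau(v)\sigma(v).$$

The pair $(\tau,\ell)$ determines the line $\mathbb Rv$. A rotation by $\pi/2$ changes the signs of $\tau$ and $\sigma$ and preserves $\ell$. We write $\tau_k,\sigma_k,\ell_k$ for the values at $d_k$. If $e$ is oblique and $\ell_*=\ell(e)$, then

$$\phi_k\asymp\min\{1,|\ell_k-\ell_*|\}\ \text{ if }\tau_k=\tau(e),\qquad \phi_k\asymp1\ \text{ otherwise}. \tag{5}$$

**Lemma 3.1** *All the vectors $d_k$ are oblique, and for $k\ge3$*

$$\tau_k=-\tau_{k-2},\qquad \sigma_k+\sigma_{k-2}=\varepsilon_k\sigma_{k-1},\qquad \ell_k=\ell_{k-2}+(-1)^k\tau_1\tau_2\,\varepsilon_k\ell_{k-1}. \tag{6}$$

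*If $\sum\varepsilon_k<\infty$, then $\ell_{2j}$ and $\ell_{2j+1}$ converge, and both limits vanish only if $\ell_1=\ell_2=0$.*

**Proof:** The line search gives $g_k\perp d_{k-1}$ for $k\ge2$. Since $g_k\ne0$, induction shows that all $g_k$ and $d_k$ are oblique. From (2) we get

$$\tau_k=\tau(g_{k-1}),\qquad \sigma_k=\sigma(g_{k-1})+\varepsilon_k\sigma_{k-1},\qquad k\ge1. \tag{7}$$

Together with $g_{k-1}\perp d_{k-2}$, this gives the first two identities in (6). The first implies $\tau_k\tau_{k-1}=(-1)^k\tau_1\tau_2$, and the third follows.

For $N_k=\max\{|\ell_k|,|\ell_{k-1}|\}$, (6) yields $(1+\varepsilon_k)^{-1}N_{k-1}\le N_k\le(1+\varepsilon_k)N_{k-1}$. If $\sum\varepsilon_k<\infty$, then $N_k$ stays between two positive multiples of $N_2$, and $\sum|\ell_k-\ell_{k-2}|<\infty$. ■

Next we estimate the effect of one line search.

**Lemma 3.2** *For $k\ge2$ we have*

$$\|g_k\|\asymp\frac{w_k^{1/p_*}}{\phi_{k-1}+w_k},\qquad 1-\frac{w_{k+1}}{w_k}\ge c\,\frac{w_k^2\sin^2\omega_k}{(\phi_{k-1}+w_k)^2(\phi_k+w_k)^2}. \tag{8}$$

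*Moreover, there is a constant $M$ such that, if $\phi_{k-1},\phi_k\ge Mw_k$, then*

$$1-\frac{w_{k+1}}{w_k}\le Cw_k^2\big(\phi_{k-1}^{-2}+\phi_k^{-2}\big)\le\frac12,\qquad w_{k+1}^{-2}-w_k^{-2}\le C\big(\phi_{k-1}^{-2}+\phi_k^{-2}\big). \tag{9}$$

**Proof:** Write $F=f(X_k)$, $w=w_k$ and $X_k=se+ue^\perp$. On the convex set $\{f\le F\}$ we have $f_{ss}\le Cw^2$ and $f_{uu}\le C$. The Hessian is positive semidefinite, so also $|f_{su}|\le Cw$. For a unit vector $d$ with $|\sin\angle(d,e)|=\phi$, it follows that on this set

$$c\phi^2-Cw^2\le\partial_d^2f\le C(\phi+w)^2. \tag{10}$$

For small $F$ the lower bound comes from $\partial_d^2f\ge\frac12f_{uu}\phi^2-f_{ss}$ and $f_{uu}(0)>0$. For the other values of $F$ it holds trivially after enlarging $C$.

By (4), $\|X_k\|\le CF^{1/m}$. Taylor's formula on $[0,X_k]$ and (10) give $2F\ge cu^2-Cw^2\|X_k\|^2$, and hence $|u|\le CF^{1/2}$. Integrating the Hessian along the same segment, we get at $X_k$

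$$|f_s|\le C(w^2|s|+w|u|)\le CF^{1-1/m},\qquad |f_u|\le C(w|s|+|u|)\le CF^{1/2}.$$

On the other hand, convexity gives $F\le sf_s+uf_u\le CF^{1/m}(|f_s|+w|f_u|)$. Therefore

$$|f_s|+w|f_u|\asymp F^{1-1/m}=w^{1/p_*}.$$

Since $g_k\perp d_{k-1}$, the left-hand side equals $\|g_k\|\big(\phi_{k-1}+w(1-\phi_{k-1}^2)^{1/2}\big)$. As $w$ is bounded, this is comparable to $\|g_k\|(\phi_{k-1}+w)$. The first part of (8) follows.

The derivative of $f$ at $X_k$ along $d_k/\|d_k\|$ has modulus $\delta=\|g_k\|\sin\omega_k$, and the segment $[X_k,X_{k+1}]$ lies in $\{f\le F\}$. The upper bound in (10) gives

$$F-f(X_{k+1})\ge c\,\delta^2/(\phi_k+w)^2.$$

If $\phi_k\ge Mw$ with $M$ large, the lower bound in (10) gives the reverse inequality with another constant. We divide by $F$ and use $1-x\asymp1-x^{1/2-1/m}$ on $[0,1]$. This proves the second part of (8), and its reverse when $\phi_k\ge Mw$. Since $\sin\omega_k\le\phi_{k-1}+\phi_k$, we obtain (9) after enlarging $M$. ■

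A single step may make almost no progress, but three consecutive steps always do. Let

$$\Phi_k=\min\{\phi_{k-1},\phi_k,\phi_{k+1},\phi_{k+2}\}.$$

**Proposition 3.3** *For $k\ge2$ we have*

$$1-\frac{w_{k+3}}{w_k}\ge c\Big(\frac{w_k}{\Phi_k+w_k}\Big)^2. \tag{11}$$

*In particular, for every choice of orders, $w_k\le Ck^{-1/2}$, that is, $f(X_k)\le Ck^{-m/(m-2)}$.*

**Proof:** The numbers $\sigma_{k-1},\dots,\sigma_{k+2}$ are not all positive, because (6) would then give both $\sigma_k>\sigma_{k+1}$ and $\sigma_{k+1}>\sigma_k$. Likewise they are not all negative. Also $\tau_{k+1}=-\tau_{k-1}$. Hence a line that turns continuously through $d_{k-1},\dots,d_{k+2}$ passes through a diagonal and through a coordinate axis. Therefore $\omega_k+\omega_{k+1}+\omega_{k+2}\ge\pi/4$.

We may assume $w_{k+3}\ge w_k/2$, since otherwise (11) is trivial. Put $\kappa_i=(\phi_i+w_k)^{-1}$ for $k-1\le i\le k+2$, and $\xi_j=\kappa_{j-1}\kappa_j\sin\omega_j$ for $k\le j\le k+2$. By (8),

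$$1-w_{k+3}/w_k\ge cw_k^2\max_j\xi_j^2.$$

From $|\phi_j-\phi_{j-1}|\le\sin\omega_j$ we get $|\kappa_j-\kappa_{j-1}|\le\xi_j$. For an index with $\omega_j\ge\pi/12$ we also have $\kappa_j\le C\xi_j$. Hence $\max_i\kappa_i\le C\max_j\xi_j$, which proves (11).

Since $\Phi_k+w_k\le C$, (11) implies $w_{k+3}^{-2}\ge w_k^{-2}+c$, and the last assertion follows. ■

The last lemma describes a run in which one search direction approaches the valley from one side. It is a discrete version of the system $t'=-\beta W^\nu$, $W'=-W^3/t^2$.

**Lemma 3.4** *Let $e$ be oblique, $0<\nu\le2$, $\beta>0$ and $K\ge2$. Put $t_j=|\ell_{K+2j}-\ell_*|$ and $W_j=w_{K+2j}$. Suppose that $\phi_{k-1},\phi_k\ge Mw_k$ for all $k>K$, and that for all $j\ge0$*

$$\phi_{K+2j+1}\asymp1,\qquad W_j\le t_j\le C,\qquad t_{j+1}\asymp t_j,\qquad t_j-t_{j+1}\asymp\beta W_{j+1}^\nu. \tag{12}$$

*Then, for all large even $j$, we have $W_{j+2}\asymp W_j$ and*

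$$1-\frac{W_{j+2}}{W_j}\asymp\frac{W_j^2}{t_j^2},\qquad \frac1{t_j}\asymp\begin{cases}\beta W_j^{\nu-2},&\nu<2,\\ \beta\ln(1/W_j),&\nu=2.\end{cases} \tag{13}$$

*The constants in (13) may also depend on those in (12).*

**Proof:** Let $j\ge1$ and $k=K+2j$. By (5) and (12), the numbers $\phi_{k-1},\dots,\phi_{k+3}$ are at least $ct_j$. Four applications of (9) give $W_{j+2}\ge W_j/16$ and $1-W_{j+2}/W_j\le CW_j^2/t_j^2$.

One of $\tau_k,\tau_{k+2}$ equals $\tau(e)$, so $\Phi_k\le Ct_j$. Hence (11) gives the opposite inequality, and the first part of (13) holds for all $j\ge1$. It follows that

$$\frac1{t_{j+2}}-\frac1{t_j}\asymp\frac{\beta W_j^\nu}{t_j^2}\asymp\beta W_j^{\nu-3}(W_j-W_{j+2})\asymp\beta\int_{W_{j+2}}^{W_j}v^{\nu-3}\,dv.$$

We sum over even $j\ge2$. Since $W_j\to0$ and $\nu\le2$, the integral diverges and eventually dominates the initial term. This gives the second part of (13). ■

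## 4 Convergence rates

For the order (3) with $\beta\le1$, the first part of (8) gives

$$\varepsilon_k\asymp\beta\,w_k^\nu(\phi_{k-1}+w_k)^{-p},\qquad k\ge2. \tag{14}$$

For $\beta>1$ the same holds with constants depending on $\beta$.

For comparison, steepest descent with exact line search alternates between two fixed orthogonal lines. The proof of Lemma 3.2 applies to it as well. If neither line is $\mathbb Re$, it gives $f(X_k)\asymp k^{-m/(m-2)}$.

### 4.1 The case of large exponents

Since $2p_*<1$, the next result covers the loss $J=\|\nabla f\|$ of [9], and also $J=\|\nabla f\|^2$, for every $m$.

**Theorem 4.1** *Let $p>2p_*$ and $\beta>0$. Along every infinite run of (2)–(3), the lines $\mathbb Rd_k$ converge on each residue class modulo $4$. Moreover:*

1. *If no limit line is $\mathbb Re$, then $f(X_k)\asymp k^{-m/(m-2)}$, with constants depending on the run.*
2. *If some limit line is $\mathbb Re$, then $w_{k+3}\le(1-c)w_k$ for all large $k$.*

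**Proof:** In this proof the constants may depend on the run. Since $\nu>2$ and $\nu>2p$, the number $\eta=\nu-1-\max\{p,1\}$ is positive. Put $D_k=\Phi_k+w_k$, so that $w_k\le D_k\le C$. By (14) and (11),

$$\frac{\varepsilon_k}{D_k}\le Cw_k^{\nu-2}D_k^{1-p}\Big(\frac{w_k}{D_k}\Big)^2\le Cw_k^\eta\Big(1-\frac{w_{k+3}}{w_k}\Big)\le C\big(w_k^\eta-w_{k+3}^\eta\big).$$

Summing, we get

$$\sum_{j\ge k}\frac{\varepsilon_j}{D_j}\le Cw_k^\eta. \tag{15}$$

In particular $\sum\varepsilon_k<\infty$, and Lemma 3.1 gives the convergence of the lines.

In the first case $\phi_k\ge c$ for large $k$. Then (9) gives $w_k^{-2}\le Ck$, and Proposition 3.3 gives the opposite bound.

In the second case $\Phi_k\to0$. Since $\tau_{k+3}=\tau_{k-1}$ and the $\ell_k$ are bounded,

$$|\Phi_{k+1}-\Phi_k|\le|\phi_{k+3}-\phi_{k-1}|\le|\ell_{k+3}-\ell_{k-1}|\le C(\varepsilon_{k+1}+\varepsilon_{k+3}).$$

Let $S_k=\sup_{j\ge k}\Phi_j$. By (15),

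$$S_k\le C\sum_{j\ge k}\varepsilon_j\le Cw_k^\eta(S_k+w_k).$$

Hence $S_k\le w_k$ for large $k$, and (11) completes the proof. ■

The second alternative requires a limit line to coincide exactly with the valley. In Section 5 we prove that, for $f_\circ$, this happens only on a null set.

### 4.2 Convergence at accelerated and linear rates

For smaller exponents, the feedback produces this coincidence on an open set. Let $e$ be oblique. For an admissible pair with $\sigma(g_0)\sigma(g_1)\ne0$, put

$$(a,b)=\begin{cases}(\ell(g_0),\ell(g_1)),&\sigma(g_0)\sigma(g_1)>0,\\ (\ell(g_1),\ell(g_0)),&\sigma(g_0)\sigma(g_1)<0.\end{cases}$$

**Definition 4.2** *We denote by $\mathcal U$ the set of these pairs for which $0\le\ell_*/a<1$ and $\ell_*/b<1$.*

The set $\mathcal U$ is open. If the valley lies along a diagonal, then $\ell_*=0$, and $\mathcal U$ consists of all admissible pairs whose two gradients are not diagonal. For every oblique $e$ the set is nonempty, and it contains pairs with $ab<0$, because the gradient takes every direction on each level curve.

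**Theorem 4.3** *Let $e$ be oblique, let $p_*\le p\le2p_*$, and let $\mathcal K\subset\mathcal U$ be compact. There is $\beta_0>0$ such that, for $0<\beta\le\beta_0$, every infinite run of (2)–(3) starting in $\mathcal K$ satisfies, for all large $k$,*

$$\begin{aligned}
e^{-C\beta^2k}\le f(X_k)&\le e^{-c\beta^2k} &&\text{if } p=p_*,\\
f(X_k)&\asymp(\beta^2k)^{-\frac{m}{2p(m-1)-(m-2)}} &&\text{if } p_*<p<2p_*,\\
f(X_k)&\asymp(\beta^2k\ln^2k)^{-\frac m{m-2}} &&\text{if } p=2p_*.
\end{aligned}$$

*The constants depend only on $f$, $p$ and $\mathcal K$. In all three cases $\inf_k f(X_{k+1})/f(X_k)>0$.*

**Proof:** Here $1\le\nu\le2$ and $p<1$. We take $\beta\le1$. The constants may depend on $\mathcal K$, but not on $\beta$.

*Step 1: the two sequences.* Let $K\ge2$ be an integer, odd if $\sigma(g_0)\sigma(g_1)>0$ and even otherwise. Its size is fixed below. Put

$$a_j=\operatorname{sgn}(a)\,\ell_{K+2j},\quad b_j=\operatorname{sgn}(b)\,\ell_{K+2j+1},\quad t_j=a_j-|\ell_*|,\quad W_j=w_{K+2j},\quad \rho_j=\frac{t_j}{W_j}.$$

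Whenever $t_j>0$, it equals $|\ell_{K+2j}-\ell_*|$. By (7) and the parity of $K$, we have $(-1)^K\tau_1\tau_2=-\operatorname{sgn}(ab)$. Thus (6) becomes

$$t_{j+1}=t_j-\varepsilon_{K+2j+2}\,b_j,\qquad b_{j+1}=b_j+\varepsilon_{K+2j+3}\,a_{j+1}. \tag{16}$$

For fixed $K$, the bound $\varepsilon_k\le C\beta$ and (6)–(7) show that $(a_0,b_0)\to(|a|,|b|)$ as $\beta\to0$, uniformly on $\mathcal K$. By Definition 4.2, once $\beta$ is small in terms of $K$,

$$t_0\asymp1,\qquad b_0\asymp1,\qquad b_0-\operatorname{sgn}(b)\,\ell_*\ge c,$$

with constants independent of $K$. If $b_j\ge b_0$, then (5), (14) and (16) give

$$\phi_{K+2j+1}\asymp1,\qquad t_j-t_{j+1}\asymp\beta\,b_jW_{j+1}^\nu. \tag{17}$$

If in addition $0<t_j/2\le t_{j+1}\le t_0$, then $\phi_{K+2j+2}\ge ct_j$. Therefore

$$0\le b_{j+1}-b_j\le C\beta W_{j+1}^\nu t_j^{-p}\le C_1(t_j-t_{j+1})\,t_j^{-p}. \tag{18}$$

We now choose the parameters, in this order.

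- $B$ is an upper bound for $b_0+C_1t_0^{1-p}/(1-p)$.
- $M'\ge2$ is so large that $\phi_{K+2j}$ and $\phi_{K+2j\pm1}$ are at least $MW_j$ whenever $M'W_j\le t_j\le t_0$ and $b_{j-1},b_j\ge b_0$. For $j=0$ we omit $\phi_{K-1}$ and $b_{-1}$. This is possible by (5) and (17).
- $K$ is so large that $\rho_0\ge M'+1$. This is possible by Proposition 3.3, whose constant does not depend on $\beta$.
- $\beta_0$ is small in terms of $B$, $M'$ and $K$.

*Step 2: the valley is never crossed.* We claim that

$$b_0\le b_j\le B,\qquad \rho_j\ge M'\qquad\text{for all }j\ge0. \tag{19}$$

Assume this for $j\le n$. Since $\nu\ge1$, (17) gives, for $j\le n$ and small $\beta$,

$$0<t_j-t_{j+1}\le CB\beta\,W_{j+1}\le\tfrac12W_{j+1}. \tag{20}$$

Hence $\rho_{j+1}\ge\rho_j-\frac12\ge1$ and $t_j\le2t_{j+1}$. So (18) applies for $j\le n$, and summing it gives

$$b_0\le b_{n+1}\le b_0+C_1\int_0^{t_0}t^{-p}\,dt\le B.$$

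Suppose now that $\rho_{n+1}<M'$. Then $n\ge1$ and $M'\le\rho_{n-1}<M'+1$. For $k=K+2(n-1)$, one of $\tau_k,\tau_{k+2}$ equals $\tau(e)$. Thus $\Phi_k\le Ct_{n-1}\le C(M'+1)w_k$, and (11) gives

$$W_{n+1}\le(1-c_1)W_{n-1},$$

with $c_1>0$ independent of $\beta$. On the other hand, (20) gives $t_{n+1}\ge(1-CB\beta)\,t_{n-1}$. For small $\beta$ we get $\rho_{n+1}\ge\rho_{n-1}\ge M'$, a contradiction. This proves (19).

*Step 3: the rates.* By (17), (19) and (20), the hypotheses of Lemma 3.4 hold. By (9), $w_{k+1}\ge w_k/2$ for $k>K$, which gives the last assertion of the theorem. For large even $j$, (13) yields

$$1-\frac{W_{j+2}}{W_j}\asymp\begin{cases}\beta^2W_j^{2\nu-2},&1\le\nu<2,\\ \beta^2W_j^2\ln^2(1/W_j),&\nu=2.\end{cases}$$

Define

$$H(W)=\begin{cases}\ln(1/W),&\nu=1,\\ W^{2-2\nu},&1<\nu<2,\\ (W\ln W)^{-2},&\nu=2.\end{cases}$$

Since $W_{j+2}\asymp W_j$, the mean value theorem gives $H(W_{j+2})-H(W_j)\asymp\beta^2$ in each case. As $w_k$ is monotone, $H(w_k)\asymp\beta^2k$ for large $k$. The result follows from $f(X_k)=w_k^{2m/(m-2)}$ and $(m-2)(\nu-1)=2p(m-1)-(m-2)$. ■

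**Remark 4.4** A zero step requires $d_k\perp g_k$, and hence $\ell_k=\ell(g_k)$. If $ab<0$ and $\beta$ is small, the proof shows that these two numbers always have opposite signs. On this nonempty open part of $\mathcal U$, the iteration (2) is exactly the formula of [9].

### 4.3 Small exponents and prescribed orders

The linear behaviour of Theorem 4.3 does not extend below $p_*$, at least for diagonal valleys.

**Proposition 4.5** *Let $e$ lie along a diagonal, $0<p<p_*$ and $\beta>0$. Consider an infinite run of (2)–(3) with $(\ell_1,\ell_2)\ne(0,0)$ and $\inf_kf(X_{k+1})/f(X_k)>0$. Then $\sum\|g_k\|^p=\infty$. In particular, the run does not converge linearly.*

**Proof:** The constants may depend on the run. Suppose that the sum is finite, so that $\sum\varepsilon_k<\infty$. By Lemma 3.1, $\ell_{2j}$ and $\ell_{2j+1}$ converge, and not both to $\ell_*=0$.

If neither limit is zero, then (9) gives $w_k\ge ck^{-1/2}$. By (14), $\varepsilon_k\ge ck^{-\nu/2}$, which is not summable.

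Hence, for some large $K$, the sequence $\ell_{K+2j}$ tends to zero while $\ell_{K+2j+1}$ stays close to a nonzero limit. By (6) and (14), the increments of $\ell_{K+2j}$ have constant sign. In the notation of Lemma 3.4, it follows that $t_j$ decreases to zero and

$$t_j-t_{j+1}\asymp W_{j+1}^\nu\asymp W_j^\nu.$$

Thus $t_j\ge cW_j^\nu$ and $t_j\le Ct_{j+1}$. Since $\nu<1$, we have $t_j/W_j\to\infty$. After increasing $K$, Lemma 3.4 applies and gives $t_j\asymp W_j^{2-\nu}$ for large even $j$. This contradicts $t_j\ge cW_j^\nu$. ■

The next result shows that the dependence of the order on the iterate is essential. It covers every constant order.

**Theorem 4.6** *Fix a sequence $(\alpha_k)$ in $]0,1]$. For almost every unit vector $e$ there is a null set $\mathcal N_e$ of pairs of lines with the following property. If $f$ has a valley of order $m$ in the direction $e$, then every infinite run with these orders and $(\mathbb Rd_1,\mathbb Rd_2)\notin\mathcal N_e$ satisfies*

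$$\limsup_{k\to\infty}k^\gamma f(X_k)=\infty\qquad\text{for all }\gamma>\frac{2m}{m-2}.$$

**Proof:** By (6), the first two lines determine all the others, independently of $f$. Fix these two lines and a rational $\eta>0$, and choose $r<1$ with $r(1+\eta)>1$. Since $|\sin|^{-r}$ is integrable, the sum $\sum_k(k^{1+\eta}\phi_k)^{-r}$ has a finite integral with respect to $e$. Hence, for almost every $e$,

$$\sum_k(k^{1+\eta}\phi_k)^{-2}<\infty\qquad\text{for all rational }\eta>0. \tag{21}$$

By Fubini's theorem, for almost every $e$, (21) holds outside a null set $\mathcal N_e$ of pairs of lines.

From (21) we get $\phi_k\ge ck^{-1-\eta}$ and $\sum_{j\le k}\phi_j^{-2}\le Ck^{2+2\eta}$, with constants depending on the run. Suppose that $w_k=O(k^{-1-2\eta})$. Then (9) applies for all large $k$ and gives $w_k^{-2}\le Ck^{2+2\eta}$, a contradiction. Since $\eta$ is arbitrary and $f(X_k)=w_k^{2m/(m-2)}$, the result follows. ■

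The rates of Theorem 4.3 break this barrier exactly when $p_*\le p<\frac32p_*$.

## 5 A quartic benchmark function

For the function (1) we have $e=(1,1)/\sqrt2$ and $f_\circ=2u^2+s^4$. Thus $m=4$, $p_*=1/3$ and $\ell_*=0$. The complement of $\mathcal U$ is a proper algebraic subset of $\mathbb R^4$, so Theorem 4.3 gives the last three rows of the table in Section 1. We now prove the first row.

**Theorem 5.1** *Let $f=f_\circ$ and $\beta,p>0$. For almost every $(X_0,X_1)\in\mathbb R^4$, the run of (2)–(3) is infinite and has no zero step. If $p>2/3$, then $f_\circ(X_k)\asymp k^{-2}$ for almost every $(X_0,X_1)$, with constants depending on the run.*

**Proof:** *Step 1: coordinates.* Once $d_1$ has been computed, we replace $d_0$ by a vector orthogonal to $g_1$. By (7), the recurrence (6) then also holds for $k=2$.

If $d_k$ is not parallel to $e$, write the line $X_{k+1}+\mathbb Rd_k$ as $\{s-q_ku=h_k\}$. Let $(s_k,u_k)$ be the coordinates of $X_k$. The relation $g_k\perp d_{k-1}$ reads $u_k=-q_{k-1}s_k^3$. Since $X_k$ lies on two consecutive lines,

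$$h_{k-1}=s_k\big(1+q_{k-1}^2s_k^2\big),\qquad h_k=s_k(1+z_k),\qquad z_k=q_kq_{k-1}s_k^2. \tag{22}$$

Outside a null set, the state $(X_k,\mathbb Rd_k)$ has the smooth coordinates $(\ell_{k-1},\ell_k,h_{k-1})$, together with the signs $\tau_{k-1},\tau_k$. We give the states the measure $\lambda=d\ell'\,d\ell\,dh/|h|$.

One iteration $\mathcal T$ is the composition of two maps. The first replaces $h_{k-1}$ by $h_k$ and keeps the directions fixed. By (22) it is at most three-to-one, and

$$\frac{d\ln|h_k|}{d\ln|h_{k-1}|}=\frac{1+3z_k}{1+z_k}\cdot\frac{1+q_{k-1}^2s_k^2}{1+3q_{k-1}^2s_k^2}. \tag{23}$$

The second replaces $(\ell_{k-1},\ell_k)$ by $(\ell_k,\ell_{k-1}\pm\varepsilon_{k+1}\ell_k)$ and permutes the sign patterns. It preserves $\lambda$, because $X_{k+1}$, and hence $\varepsilon_{k+1}$, depends only on $(\tau_k,\ell_k,h_k)$. The derivative (23) is nonzero almost everywhere, so preimages of null sets under $\mathcal T$ are null.

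The same holds for the map $(X_0,X_1)\mapsto(X_1,\mathbb Rd_1)$. Indeed, for fixed $X_1\ne0$,

$$\sigma_1=\ln\Big|\frac{f_y(X_0)}{f_x(X_0)}\Big|+\varepsilon_1\ln\Big|\frac{y_1-y_0}{x_1-x_0}\Big|.$$

Its derivative in $x_0$ is a rational function with a pole along $x_0=x_1$, so it is nonzero almost everywhere.

Consequently, almost every run has $h_k\ne0$, and $d_k$ parallel to neither $e$ nor $d_{k-1}$, for all $k\ge1$. This proves the first assertion, and we discard the other runs.

Let $G$ be the set of states with $z_k\notin[-1,-\frac15]$. On $G$ the derivative (23) is at least $1/6$. Hence, for every Borel set $E$,

$$\lambda(G\cap\mathcal T^{-1}E)\le18\,\lambda(E). \tag{24}$$

*Step 2: exceptional runs.* Let $\nu=3p>2$, and consider a run in the second alternative of Theorem 4.1. The constants may now depend on the run. By Lemma 3.1, exactly one residue class modulo $4$ has the limit line $\mathbb Re$. Let $k\to\infty$ in this class. The lines spanned by $d_{k\pm1}$ have non-diagonal limits, so

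$$|q_{k\pm1}|\asymp1,\qquad q_{k+2}\to0,\qquad |q_k|\asymp1/\phi_k.$$

It follows that $w_k\asymp|s_k|\asymp|h_{k-1}|$ and $w_{k+2}\asymp|s_{k+2}|$. By (6), (14) and the geometric decay in Theorem 4.1,

$$\phi_k\asymp|\ell_k|\le C\sum_{i\ge1}\varepsilon_{k+2i}\le C\sum_{i\ge1}w_{k+2i}^\nu\le Cw_{k+2}^\nu. \tag{25}$$

We claim that the run eventually stays in $G$. Clearly $z_{k+2},z_{k+3}\to0$. By (25), $|z_k|\ge cw_k^{2-\nu}\to\infty$. Finally, if $|z_{k+1}|\le1$, then $s_{k+1}^2\le C\phi_k$, and (22) gives $|s_{k+2}|\le|h_{k+1}|\le2|s_{k+1}|$. Hence

$$w_{k+2}^2\le C\phi_k\le Cw_{k+2}^\nu,$$

which is impossible for large $k$. This proves the claim.

The line $X_k+\mathbb Rd_k$ meets $\{s=0\}$ at $u=u_k-s_k/q_k=O(w_k^3)$. Therefore $w_{k+4}\le w_{k+1}\le Cw_k^{3/2}$, and $w_k$ decays faster than any geometric sequence. Together with (25), this shows that for infinitely many $k$ the state at time $k$ lies in

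$$E_k=\{(\ell',\ell,h):\ |\ell'|\le k,\ |\ell|\le|h|\le20^{-k}\},\qquad \lambda(E_k)=O(k\,20^{-k}).$$

*Step 3: the measure estimate.* Fix a time $K$. Consider the states at time $K$ whose orbit stays in $G$ and lies in $E_k$ at time $k$. By (24), they form a set of measure $O(k\,18^{k-K}20^{-k})$, which is summable in $k$. By the Borel–Cantelli lemma, the states for which this happens infinitely often form a null set.

We pull this set back to $(X_0,X_1)$ by Step 1 and take the union over $K$. By Step 2, the resulting null set contains all remaining runs in the second alternative. Hence the first alternative of Theorem 4.1 holds almost everywhere. ■

## 6 Conclusions

For convex functions with a degenerate planar valley and $\psi(x)=x$, the method (2) converges from every admissible pair, whatever the orders. Its rate depends sharply on the exponent of the loss.

With the loss of [9], the method keeps the rate of steepest descent apart from exceptional runs, and these form a null set for $f_\circ$. For an oblique valley, starting pairs in $\mathcal U$ and small $\beta$, the exponents between $p_*$ and $2p_*$ give every faster power rate, and $p_*$ gives a linear rate. For fourth-order valleys, this amounts to replacing $\|\nabla f\|$ by its cube root. For generic valley and initial directions, no prescribed sequence of orders gives a linear rate on infinite runs.

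Three questions remain open. We proved that the exceptional runs are negligible only for $f_\circ$. We did not determine the exact rate for $p<p_*$. Finally, the recurrence (6) is specific to the plane, and we do not know whether a similar effect occurs in higher dimensions.
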